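\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Lg}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\pb}{p^{\mathrm b}}
\newcommand{\ps}{p^{\mathrm s}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}
\begin{frontmatter}

\title{Nearly Tight Battery Sizes for Matching the Offline Cost of Energy Sharing with Small Line Headroom under a Fixed Tariff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Yan and Chen coordinate a data center cluster without predictions and with a limited number of distributed iterations per time slot. Their bound on the gap to the offline optimum is positive for all finite equipment. We ask how much equipment removes the gap in the energy sharing part of the problem. Loads are given, lines and batteries are lossless, batteries have no power limit, and all sites face one fixed tariff. The online system has lines larger by a factor $1+\eps$, where $0<\eps\le1$, and $N$ rounds of unrestricted messages between neighbors per slot. For every known network of $n$ sites, we construct a protocol that, on every input and up to every time, buys no more and sells no more than any offline schedule. Site $i$ needs a battery of size $O(\eps^{-1}\log^4(n\Lambda))\,(S_i+D_i/N)$. Here $S_i$ is its offline battery size, $D_i$ is its total line capacity, and $\Lambda$ measures the spread of the capacities. Conversely, for all small $\eps$ we construct bounded-degree networks with unit lines and offline batteries $\sigma$ on which batteries of order $(\sigma+1/N)/\eps$ are necessary. This determines the worst-case requirement up to the polylogarithmic factor.
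\end{abstract}

\begin{keyword}
data center \sep energy sharing \sep online algorithm \sep distributed coordination \sep lower bound
\end{keyword}
\end{frontmatter}

\section*{NOMENCLATURE}
\subsection*{Indices and Sets}
\begin{tabular}{ll}
$\I$, $n$ & Set and number of data centers (DCs).\\
$C$, $C^+$ & A group of DCs in a hierarchy, and its parent.
\end{tabular}
\subsection*{Parameters}
\begin{tabular}{ll}
$U_e$, $D_i$ & Capacity of line $e$, and total capacity of the lines at DC $i$.\\
$S_i$, $B_i$ & Offline and online battery sizes, measured from half charge.\\
$\eps$, $N$ & Line headroom, and communication rounds per slot.\\
$\pb$, $\ps$ & Buying and selling prices.\\
$w_i$ & Renewable generation minus load at DC $i$.
\end{tabular}
\subsection*{Decision Variables}
\begin{tabular}{ll}
$b_i$, $h_C$ & Battery level of DC $i$, and virtual queue of group $C$.\\
$u_{ik}$ & Energy sent from DC $i$ to DC $k$.\\
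$x_i$, $y_i$ & Energy bought from and sold to the main grid.
\end{tabular}

\section{Introduction}

DCs in one region can lower their electricity bill by storing surplus renewable energy and passing it to each other. A real controller is at two disadvantages against the best offline schedule. It does not know the future, and it has time for only a few message exchanges before the inputs change.

Huang, Yan and Chen \cite{HYC} address the first with Lyapunov optimization on shifted queues, and the second by stopping the alternating direction method of multipliers (ADMM) after $N$ iterations. They bound the optimality gap by a constant over a parameter $V$ that is capped by the queue capacities, and they assess the truncation by simulation. Additive guarantees of this kind are also known for energy harvesting and storage networks \cite{HN,Qin}. For a single store, recent work finds optimal regret rates \cite{AN,AKK}. These results do not say what equipment would make the gap of a network vanish.

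The closest answers come from adversarial routing. Local balancing keeps queues bounded when links have a fraction $\eps$ of spare capacity \cite{AL,AKOR}, and for one commodity even when they have none \cite{AKK}. The resulting queue bounds grow at least polynomially with the network size. With admission control, a $1-\eps$ fraction of the offline throughput is attainable with buffers enlarged in proportion to the path length over $\eps$ \cite{ABS}. These papers allow changing networks or several commodities, which we do not.

Logarithmic buffers are known for packet forwarding on trees with one destination \cite{DLNO,PR17}, including a trade-off with the communication radius \cite{PR19} and bursts at every node \cite{Ros}. Miller, Patt-Shamir and Rosenbaum \cite{MPR} trade bandwidth against buffer space on paths, and name general topologies as an open direction. Their packets follow prescribed routes, whereas energy can take any route. For that setting we know of no earlier polylogarithmic bound on general networks with arbitrarily small headroom, nor of a lower bound with matching dependence on the headroom.

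We prove both, for given loads, ideal equipment and a common fixed tariff.

1) \textbf{A protocol with no optimality gap.} With lines larger by a factor $1+\eps$, batteries of size $(S_i+D_i/N)/\eps$ times a polylogarithmic factor match the long-run offline cost on every network and every input (Proposition~\ref{prop:upper}). The protocol keeps virtual queues for groups of DCs at all scales. The queue of a large group is known only with a long delay, so its price is made to move slowly, and its energy is kept where storage is available.

2) \textbf{A matching lower bound.} For small $\eps$, some bounded-degree networks with unit lines and offline batteries $\sigma$ require online batteries of order $(\sigma+1/N)/\eps$, whatever the protocol (Proposition~\ref{prop:lower}). The term $\sigma/\eps$ is the cost of having no predictions, and a central controller also pays it. The term $1/(N\eps)$ is the cost of truncation.

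Several tools are borrowed. We use the random hierarchies of Fakcharoenphol, Rao and Talwar \cite{FRT}, and we extend R\"acke's passage from distances to congestion \cite{Racke} so that it also places storage. Exponential potentials for routing go back to \cite{AL}, and Sherman \cite{Sherman} applies them to a family of cuts in static flow problems. Our trading rule combines bottom-up merging of flow problems \cite{LS} with the observation behind preflow methods \cite{GT} that trapped excess stays trapped. Pairing equal values in the lower bound is inspired by the edge orientation game \cite{Ajtai}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:online} builds the protocol, and Section~\ref{sec:dist} checks that it is distributed. Section~\ref{sec:case} constructs the hard networks, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\section{Mathematical Formulation}\label{sec:model}

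\subsection{System Overview}
The DCs are the vertices $\I$ of a connected simple graph, with $n=|\I|\ge2$. Line $e$ has capacity $U_e>0$ per slot in either direction, and $D_i=\sum_{e\ni i}U_e$. In slot $t$, DC $i$ has a net surplus $w_i(t)\in\mathbb R$, which is $z_i(t)-e_i(t)$ in the notation of \cite{HYC}. The sequence $w$ is arbitrary and may come from any workload scheduler. We compare energy schedules for the same $w$.

\subsection{Modeling of Energy Flows}
Flows satisfy $u_{ik}=-u_{ki}$, and $\dv_i u=\sum_k u_{ik}$ is the net export of DC $i$. With purchases and sales $x_i(t),y_i(t)\ge0$, the battery level obeys
\begin{equation}\label{eq:balance}
b_i(t)=b_i(t-1)+w_i(t)+x_i(t)-y_i(t)-\dv_i u(t),\qquad b_i(0)=0.
\end{equation}
Levels are measured from half charge and may be negative. Let $X_T$ and $Y_T$ be the total purchases and sales of all DCs in slots $1,\dots,T$. By \eqref{eq:balance}, the cost is
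\begin{equation}\label{eq:cost}
F_T=\pb X_T-\ps Y_T=\frac{\pb-\ps}{2}(X_T+Y_T)+\frac{\pb+\ps}{2}\sum_i\Big(b_i(T)-\sum_{t\le T}w_i(t)\Big).
\end{equation}
Thus, up to a bounded term, schedules differ in cost only through the volume they trade.

\subsection{Offline and Online Operation}
An \emph{offline schedule} knows $w$ in advance and satisfies \eqref{eq:balance} with $|u_e(t)|\le U_e$ and $|b_i(t)|\le S_i$. Let $F_T^*$ be the least offline cost over $T$ slots.

An \emph{$N$-round protocol with headroom $\eps$ and batteries $B_i$} satisfies \eqref{eq:balance} with
\[
|u_e(t)|\le(1+\eps)U_e,\qquad |b_i(t)|\le B_i .
\]
In each slot, every DC observes its own surplus, exchanges messages with its neighbors for $N$ synchronous rounds, and then fixes its trades and flows. Both ends of a line must arrive at the same flow. One round corresponds to one energy sharing update of the ADMM in \cite{HYC}. We write $N=\infty$ for a central controller that sees all present and past inputs.

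We make the following assumptions.

\noindent\textbf{A1}: The prices $\pb>\ps\ge0$ are the same for all DCs and slots.

\noindent\textbf{A2}: Lines and batteries are lossless, and batteries have no power limit or usage cost.

\noindent\textbf{A3}: The network and the $S_i$ are known in advance. Messages, memory and computation are unrestricted.

The model of \cite{HYC} has moving prices, and battery costs that make cycling unprofitable. Under \textbf{A2} storage is useful, and Section~\ref{sec:prices} shows that \textbf{A1} then cannot simply be dropped. Finally, put
\[
R_i=S_i+\frac{D_i}{N},\qquad
\Lambda=\max\Big\{\frac{\max_e U_e}{\min_e U_e},\frac{\max_i R_i}{\min_i R_i}\Big\},\qquad
\Lg=\log_2(n\Lambda).
\]
Implied constants are absolute, except that $O(1)$ in statements about long horizons means bounded in the horizon.

\section{Online Algorithm}\label{sec:online}

The protocol has two stages. The first decides the grid trades. The second routes and stores what remains, without trading.

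\subsection{Problem Modification}\label{sec:mod}
It suffices to treat $N=1$. For larger finite $N$, divide each slot into $N$ short slots, each with one round, surplus $w(t)/N$ and capacities $U_e/N$. Run the one-round protocol on the short slots and carry out the sum of its decisions. Every offline schedule can be divided evenly in the same way, with linearly interpolated battery levels. The numbers $R_i$ and $\Lambda$ do not change. So we take $N=1$ and $R_i=S_i+D_i$ in the construction.

A \emph{hierarchy} of height $H$ is a sequence of successively coarser partitions of $\I$. Level $0$ consists of singletons, and level $H$ is the first that equals $\{\I\}$. The parts are called groups, and equal sets at different levels count as different groups. Each group $C\ne\I$ has a parent $C^+$ at the next level.

\begin{lemma}[\cite{FRT}]\label{lem:frt}
Let $\mathrm{dist}$ be a metric on $\I$ with nonzero distances in $[2\Delta_0,\Delta]$, and put $\Delta_j=2^j\Delta_0$. There is a random hierarchy of height at most $\lceil\log_2(\Delta/\Delta_0)\rceil$ whose level-$j$ groups have diameter at most $\Delta_j$, such that for all $i,k$,
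\[
\E\sum_j\Delta_j\,\mathbf 1\{i,k\text{ lie in different groups at level }j\}=O(\log n)\,\mathrm{dist}(i,k).
\]
\end{lemma}

In both stages we simulate one copy of a rule for each outcome of a finite distribution, and carry out the weighted average of the decisions. The protocol is therefore deterministic.

\subsection{Deciding the Grid Trades}\label{sec:trades}
The \emph{time-expanded graph} has vertices $(i,t)$ for $i\in\I$ and $t\ge1$. It contains a copy of each line in each slot, and an undirected battery edge of capacity $S_i$ between $(i,t)$ and $(i,t+1)$. A function $a$ on its vertices is \emph{routable on} a finite set $Q$ if some flow within the capacities has net outflow $a(v)$ at every $v\in Q$. Nothing is required outside $Q$.

Take a hierarchy from Lemma~\ref{lem:frt} for the hop metric, with $\Delta_0=1/2$. Define \emph{regions} as follows.
\begin{itemize}
\item For $0\le j\le H$, the regions of level $j$ are the sets $C\times\{(k-1)2^j+1,\dots,k2^j\}$, where $C$ is a level-$j$ group and $k\ge1$. For $j\ge1$, the children of such a region are the regions of level $j-1$ inside it.
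\item The regions of level $H+1$ are the sets $\I\times\{1,\dots,k2^H\}$ with $k\ge2$. Each has two children: its first $(k-1)2^H$ slots and its last $2^H$ slots.
\end{itemize}
Any two regions are nested or disjoint. A \emph{seam} of a region is an edge that joins two different children.

Each region $Q$ is assigned net sales $r^Q$, supported on $Q$. Let $a$ be $w$ minus the net sales of all descendants of $Q$. With a fixed rule for ties, $r^Q$ solves
\begin{equation}\label{eq:LP}
\min\ \|r\|_1\quad\text{s.t.}\quad a-r\text{ is routable on }Q,\qquad |r(v)|\le\text{total capacity of the seams of $Q$ at }v .
\end{equation}
The last constraint is omitted at level $0$. A positive entry $r^Q(i,t)$ is a sale by DC $i$, and a negative entry is a purchase. Trades of level $0$ are executed in their own slot. Trades of level $j\ge1$ are executed $2^j$ slots after the last slot of $Q$. The flows in \eqref{eq:LP} are never carried out.

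Let $x,y$ be the executed trades averaged over the hierarchy, and put $a_i(t)=w_i(t)+x_i(t)-y_i(t)$.

\begin{lemma}\label{lem:trades}
For every $w$ and $T$, the totals $X_T$ and $Y_T$ are at most those of any offline schedule. Moreover, there are $u^*$ and $b^*$ with $b^*(0)=0$ such that for $t\le T$,
\begin{equation}\label{eq:witness}
a(t)=\dv u^*(t)+b^*(t)-b^*(t-1),\qquad |u_e^*(t)|\le U_e,\qquad |b_i^*(t)|\le\hat S_i .
\end{equation}
Here $\hat S_i=c_0R_i\log_2 n$ for an absolute constant $c_0\ge1$. In particular $\hat S_i\ge D_i$.
\end{lemma}

\subsection{Lyapunov Based Routing}
The schedule in \eqref{eq:witness} exists only in hindsight. The second stage must serve $a$ without knowing it.

\subsubsection{Place the Storage}
A \emph{layout} consists of a hierarchy, a host $v_C\in\I$ for each group, and a simple path $\Gamma_C$ from $v_C$ to $v_{C^+}$ for each $C\neq\I$. The level-$0$ group $\{i\}$ has host $i$. Other hosts need not lie in their groups.

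Let $c_C$ be the total capacity of the lines leaving $C$, and let $|\Gamma_C|$ be the number of lines of $\Gamma_C$. Let $\delta_C$ be one plus the largest hop distance, in the whole network, between two points of $C\cup\{v_C\}$. Define
\begin{align*}
\omega_C&=\sum_{i\in C}\hat S_i+3c_C\delta_C,\qquad\qquad \mathrm{line}(e)=\sum_{C:\,e\in\Gamma_C}c_C,\\
\mathrm{store}(i)&=\sum_{C:\,v_C=i}\omega_C+\sum_{C:\,v_{C^+}=i}\big(\omega_C+c_C|\Gamma_C|\big)+\sum_{C:\,\Gamma_C\text{ leaves }i}c_C .
\end{align*}
The number $\omega_C$ bounds what the hindsight batteries and the delay can hide from group $C$.

\begin{lemma}\label{lem:layout}
There are $\alpha=O(\Lg)$, with $\alpha\ge1$, and a random layout of height $O(\Lg)$ such that $\E\,\mathrm{line}(e)\le\alpha U_e$ for all $e$ and $\E\,\mathrm{store}(i)\le\alpha\hat S_i$ for all $i$.
\end{lemma}

\subsubsection{Construct Virtual Queues and Flows}
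Fix a layout from Lemma~\ref{lem:layout}. Put $\gamma=\eps/\alpha$ and $V_C=12\omega_C/\gamma$. Each group has a virtual queue $h_C(t)$, equal to zero for $t\le0$. In slot $t$, compute the delayed prices
\begin{equation}\label{eq:prices}
g_C(t)=\sinh\frac{h_C(t-\delta_C)}{V_C}\quad(C\ne\I),\qquad \lambda_i(t)=\sum_{C\ni i,\ C\ne\I}g_C(t).
\end{equation}
With $\sgn0=0$ and $m_\I=0$, set
\begin{gather}
\tilde u_{ik}(t)=U_{ik}\sgn\big(\lambda_i(t)-\lambda_k(t)\big),\qquad m_C(t)=\gamma c_C\sgn g_C(t),\label{eq:rule}\\
h_C(t)=h_C(t-1)+\sum_{i\in C}\big(a_i(t)-\dv_i\tilde u(t)\big)-m_C(t).\label{eq:queue}
\end{gather}
The flow $\tilde u$ uses the original line capacities. The signed amount $m_C(t)$ is a \emph{parcel} that uses the headroom: it crosses the $k$th line of $\Gamma_C$ in slot $t+k$. The flow of this layout is $\tilde u$ plus the parcels, and the protocol carries out its average over the layouts.

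\begin{lemma}\label{lem:drift}
If $0<\eps\le1$ and \eqref{eq:witness} holds, then $|h_C(t)|=O(\Lg/\gamma)\,\omega_C$ for all groups $C$ and all $t\le T$.
\end{lemma}

\subsection{Performance Guarantee}

\begin{proposition}\label{prop:upper}
Assume \textbf{A1}--\textbf{A3}. For every network, all $S_i\ge0$, every integer $N\ge1$ and every $0<\eps\le1$, there is a deterministic $N$-round protocol with headroom $\eps$ and batteries
\[
B_i=O\Big(\frac{\log^4(n\Lambda)}{\eps}\Big)\Big(S_i+\frac{D_i}{N}\Big)
\]
with the following property. For every input $w$ and every $T$, its total purchases $X_T$ and total sales $Y_T$ are at most those of any offline schedule. Consequently,
\[
F_T\le F_T^*+\frac{\pb+\ps}{2}\sum_i(B_i+S_i),
\]
so the time-average optimality gap is at most zero.
\end{proposition}

Appendix A proves Lemmas~\ref{lem:trades}--\ref{lem:drift} and Proposition~\ref{prop:upper}.

\section{Distributed Implementation}\label{sec:dist}

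With $N=1$, let every DC forward all it knows in each round. An input or decision of slot $t$ is then known $k$ hops away by the time the decisions of slot $t+k$ are made. In slot $t$, a DC performs three steps.

\begin{enumerate}
\item It executes the trades that are due. The trades of a level-$j$ region depend only on the inputs in that region. Its DCs are at most $2^{j-1}$ hops apart, so each of them can compute these trades in time.
\item For each layout, it evaluates \eqref{eq:prices} and \eqref{eq:rule} for its own lines and for the groups it hosts. By \eqref{eq:queue}, $h_C(t-\delta_C)$ depends only on data held in $C\cup\{v_C\}$ at the end of slot $t-\delta_C$. It is therefore known to the host, to the members of $C$ and to their neighbors. In particular, both ends of a line know both prices.
\item It moves the parcels. The value $m_C(t-k)$ is known at both ends of the $k$th line of $\Gamma_C$.
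\end{enumerate}

So the construction is a one-round protocol, and Section~\ref{sec:mod} turns it into an $N$-round protocol. It does rely on \textbf{A3}. For example, the regions of level $H+1$ involve the whole input history.

\section{Worst-Case Studies}\label{sec:case}

This section shows that only the logarithmic factor in Proposition~\ref{prop:upper} can be improved in the worst case. Fix $0<\eps\le2^{-14}$, $\sigma\ge0$ and $N\in\{1,2,\dots,\infty\}$ with $\sigma+1/N>0$.

\subsection{Setup}
Let $K=4^q$ be the largest power of $4$ with $K\le1/(32\eps)$. Put
\[
W=2^q,\qquad\theta=\max\{\sigma,1/N\},\qquad\tau=\lceil\theta K^2\rceil,\qquad M=\lfloor\tau/\theta\rfloor+1 .
\]
Then
\begin{equation}\label{eq:params}
K>\frac1{128\eps},\qquad K^2\le\frac{\tau}{\theta}<M\le\frac{2\tau}{\theta}\le\frac{4\tau}{\sigma+1/N}.
\end{equation}

\emph{The network.} All lines have capacity $1$, and $S_i=\sigma$. The core is a variant of the butterfly network, with layers $0,\dots,q$. A node of layer $j$ is a pair consisting of a base-$4$ string of length $j$, called its prefix, and a binary string of length $q-j$. So layer $j$ has $W2^j$ nodes. For $j<q$, a node is joined to the four nodes obtained by appending a digit to its prefix and deleting its first bit.

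The $W$ nodes of layer $0$ are \emph{entries}. The $K$ nodes of layer $q$ are \emph{exits}, numbered $0,\dots,K-1$ by reading the prefix with the most significant digit first. Each entry has a unique forward route to each exit. To every entry and every exit we attach a \emph{tail}, which is a path of $M$ new nodes. The maximum degree is $6$.

\emph{The random state.} Time is divided into phases of $\tau$ slots. Each entry $s$ has a position $\chi_s\in\{0,\dots,K-1\}$. The initial positions are independent and uniform. In each phase, every entry draws a fresh fair sign $\xi_s$. Its next position is $\chi_s+\xi_s$ if that is in range, and $\chi_s$ otherwise. The transition matrix is symmetric, so the positions stay independent and uniform.

The \emph{route} of $s$ is its route to exit $\chi_s$. Call $s$ \emph{active} if this route shares no node with the route of another entry. The positions at the start of a phase determine a value $\bar\pi_i$ at each node:
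\begin{itemize}
\item entry $s$ and its tail have value $\chi_s$, as do all nodes of its route if $s$ is active;
\item exit $\chi$ and its tail have value $\chi$;
\item every other node has the smallest exit number that begins with its prefix.
\end{itemize}

\emph{The offline schedule and the input.} In each slot of the phase, every line whose ends have different values carries one unit from the higher value to the lower. Every active $s$ also sends the signed amount $\xi_s$ from its tail, along its route, into the tail of exit $\chi_s$. The values are constant along this path, so the two rules do not conflict. All other lines are idle. The hidden flow starts and ends in one of two ways.
\begin{itemize}
\item If $\sigma<1/N$, it runs between the far ends of the two tails, and $b^*=0$.
\item If $\sigma\ge1/N$, each node of the first tail supplies $\xi_s/M$, and each node of the second absorbs $\xi_s/M$. At every tail node, $b_i^*$ moves linearly during the phase from its old level to $-\tau\dv_iu^*$. At core nodes $b_i^*=0$.
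\end{itemize}
Here $u^*$ is the flow just described. In both cases $|u_e^*|\le1$, and $|b_i^*|\le\sigma$ by \eqref{eq:params}. The input is
\[
w(t)=\dv u^*(t)+b^*(t)-b^*(t-1),
\]
so $(u^*,b^*)$ is an offline schedule that never trades. Since $|w_i(t)|\le6$, the input can be realized by a constant load and bounded nonnegative generation.

\subsection{Performance of Any Protocol}

\begin{proposition}\label{prop:lower}
Assume \textbf{A1}--\textbf{A3}, $0<\eps\le2^{-14}$ and $\sigma+1/N>0$. The network above has $n=O(\eps^{-3}+\eps^{-1}/(\sigma+1/N))$ nodes. Every $N$-round protocol on it, deterministic or randomized, with headroom $\eps$ and batteries
\[
B_i\le\frac{\sigma+1/N}{2^{14}\,\eps}\qquad\text{for all }i
\]
satisfies, on the random input above,
\[
\liminf_{T\to\infty}\frac1T\,\E\,[F_T-F_T^*]\ge\frac{(\pb-\ps)\sqrt\eps}{6}.
\]
\end{proposition}

The proof is in Appendix B. Informally, an entry must choose its flows before it can learn $\xi_s$. It cannot freely make up for a wrong guess later, because the offline schedule already fills every line that joins different values. On these lines only the headroom is available for catching up. The core is designed so that the differences across its lines sum to only $O(K)$ per entry, which allows $K$ to be of order $1/\eps$.

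For finite $N$, these networks have $\Lambda\le6$ and $R_i\le6(\sigma+1/N)$. Propositions~\ref{prop:upper} and~\ref{prop:lower} therefore differ on them by a factor $O(\log^4n)$.

\subsection{Impact of Moving Prices}\label{sec:prices}
If prices may move and $S=\sum_iS_i>0$, then no finite $B=\sum_iB_i$ removes the gap, whatever the lines. Take $w=0$ and an integer $K>1+B/S$. Let all DCs buy and sell at the price $p(t)=1+\chi(t)/K$, where $\chi$ is the stationary walk above, now with one step per slot.

With $b=\sum_ib_i$, summation by parts gives the cost $-\sum_{t<T}b(t)(p(t+1)-p(t))+O(1)$. The conditional mean of the price step is $\pm1/(2K)$ at the two extreme positions and zero elsewhere. So an online controller earns at most $B/K^2$ per slot in expectation. The offline choice $b(t)=S\sgn(p(t+1)-p(t))$ earns $S(K-1)/K^2$, which is more.

\section{Conclusion}\label{sec:concl}
For energy sharing with given loads, ideal equipment and a common fixed tariff, we have shown the following.
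\begin{enumerate}
\item Any positive line headroom lets a prediction-free distributed protocol match the long-run offline cost, with batteries that depend only polylogarithmically on the network size and the spread of capacities.
\item In the worst case over bounded-degree networks with unit lines, and for small $\eps$, the required battery size is $(\sigma+1/N)/\eps$ up to a polylogarithmic factor.
\item On that scale, more iterations help until $N$ is about $1/\sigma$. After that, the lack of predictions dominates.
\end{enumerate}
We have not determined the correct power of the logarithm, and our constants are far from practical. Lossy batteries, bounded memory and joint optimization of the workloads also remain open.

\appendix
\section{Proof of Proposition \ref{prop:upper}}

\subsection{Proof of Lemma \ref{lem:trades}}
Fix a hierarchy and a horizon $T$.

\emph{Step 1: problem \eqref{eq:LP} is feasible.} At level $0$, take $r=a$. At a higher level, $a$ is routable on each child by induction. Put zero flow on the seams. Every other edge that meets $Q$ meets exactly one child, and we give it that child's flow. The net outflow at $v$ then differs from $a(v)$ by at most the capacity of the seams at $v$.

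\emph{Step 2: every trade is unavoidable.} For a finite vertex set $Z$, let $\capa(Z)$ be the capacity of the edges with exactly one end in $Z$, and let $a(Z)=\sum_{v\in Z}a(v)$. Define
\[
\Ex(a)=\max_{Z\subseteq\I\times\{1,\dots,T\}}\big(a(Z)-\capa(Z)\big)\ge0 .
\]
Summing \eqref{eq:balance} over $Z$ shows that every offline schedule sells at least $\Ex(w)$ by time $T$. We claim that if $Q\subseteq\I\times\{1,\dots,T\}$ and $r$ solves \eqref{eq:LP}, then
\begin{equation}\label{eq:harmless}
\Ex(a-r)+\sum_v\max\{r(v),0\}\le\Ex(a),
\end{equation}
whatever the values of $a$ outside $Q$.

Let $a'=a-r$, and let $f$ be a flow that routes $a'$ on $Q$. Call a path \emph{open} if $f$ saturates none of its edges in the direction of travel. Let $Z^+$ consist of the vertices reachable by an open path from $\{r>0\}$. Let $Z^-$ consist of those from which an open path reaches $\{r<0\}$.

If $Z^+$ contained a vertex outside $Q$ or a vertex with $r<0$, we could push a little flow along a simple open path to it. This would reduce $\|r\|_1$ without increasing any $|r(v)|$, contrary to optimality. So $Z^+\subseteq Q$ and $r\ge0$ on $Z^+$. Likewise $Z^-\subseteq Q$ and $r\le0$ on $Z^-$. The boundary edges of $Z^+$ are saturated outward and those of $Z^-$ inward. Hence
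\[
a'(Z^+)=\capa(Z^+),\qquad a'(Z^-)=-\capa(Z^-),\qquad |a'(Z)|\le\capa(Z)\ \text{ for all }Z\subseteq Q .
\]
Put $\psi=a'-\capa$, and let $Z$ attain $\Ex(a')$. Set $Z_1=Z\cup Z^+$ and $Z_2=Z_1\setminus Z^-$. Cut capacity is submodular, so
\[
\psi(Z_1)\ge\psi(Z)+\psi(Z^+)-\psi(Z\cap Z^+)\ge\psi(Z).
\]
Undirected cuts also satisfy $\capa(Z_1\setminus Z^-)+\capa(Z^-\setminus Z_1)\le\capa(Z_1)+\capa(Z^-)$. Therefore
\begin{align*}
\psi(Z_2)&=a'(Z_1)-a'(Z^-)+a'(Z^-\setminus Z_1)-\capa(Z_2)\\
&\ge a'(Z_1)+\capa(Z^-)-\capa(Z^-\setminus Z_1)-\capa(Z_2)\ \ge\ \psi(Z_1).
\end{align*}
The set $Z_2$ contains every vertex with $r>0$ and none with $r<0$. So $\Ex(a)\ge\psi(Z_2)+r(Z_2)$ gives \eqref{eq:harmless}.

The regions executed by time $T$ lie in $\I\times\{1,\dots,T\}$, and their descendants have also been executed. Apply \eqref{eq:harmless} to them one at a time, children first. Each region then sees the function $a$ used in \eqref{eq:LP}, because earlier regions are its descendants or are disjoint from it. The inequalities telescope, so total sales are at most $\Ex(w)$. Reversing all signs gives the statement for purchases.

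\emph{Step 3: little energy awaits execution.} Let $\phi_i(t)$ be the sum of all entries $r^Q(i,t')$ with $t'\le t$ that are still unexecuted at the end of slot $t$. Level $0$ contributes nothing. A nonzero entry of level $j\ge1$ at $(i,t')$ is executed by slot $t'+2^{j+1}$. This includes level $H+1$, whose seams have their ends at most $2^H$ slots before the last slot of the region. So only the last $2^{j+1}$ slots contribute at level $j$.

The copies of line $e$ are seams only at level $j(e)$, the first level at which its ends share a group. A battery edge from $t'$ to $t'+1$ can be a seam at level $j$ only if $2^{j-1}$ divides $t'$. Such edges have at most $8$ ends at DC $i$ in $2^{j+1}$ consecutive slots. Each edge is a seam of at most one region. Hence
\begin{equation}\label{eq:pending}
|\phi_i(t)|\le8(H+1)S_i+\sum_{e\ni i}2^{j(e)+1}U_e .
\end{equation}

\emph{Step 4: the hindsight schedule.} Only finitely many regions have nonzero entries in slots up to $T$, and some region contains all of them together with $\I\times\{1,\dots,T\}$. So $w-\sum_Qr^Q$ is routable on $\I\times\{1,\dots,T\}$. Let $u^*$ be its line flows, and let $b^\circ_i(t)\in[-S_i,S_i]$ be its flow from $(i,t)$ to $(i,t+1)$.

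In slot $t$, the surplus left after the executed trades exceeds this function by $\phi(t)-\phi(t-1)$. So the identity in \eqref{eq:witness} holds with $b^*=b^\circ+\phi$. Finally, average over the hierarchy. This preserves the identity, the line bounds and the bounds of Step 2. Lemma~\ref{lem:frt} gives $H=O(\log n)$ and $\E\,2^{j(e)}=O(\log n)$. By \eqref{eq:pending}, the averaged $b_i^*$ is $O(\log n)(S_i+D_i)$ in absolute value. \qed

\subsection{Proof of Lemma \ref{lem:layout}}
There are finitely many layouts of height at most $\lceil\log_2(2n^2\Lambda)\rceil$. By the minimax theorem, it suffices to consider weights $\rho_e,\mu_i\ge0$ with $\sum_e\rho_eU_e+\sum_i\mu_i\hat S_i=1$, and to find one such layout for which
\[
J=\sum_e\rho_e\,\mathrm{line}(e)+\sum_i\mu_i\,\mathrm{store}(i)=O(\Lg).
\]
Let $U_\Sigma=\sum_eU_e$, and give line $e=\{i,k\}$ the length
\[
\ell_e=\rho_e+\mu_i+\mu_k+1/U_\Sigma .
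\]
Since $D_i\le\hat S_i$, we have $\sum_eU_e\ell_e\le2$. So nonzero shortest-path distances lie in $[1/U_\Sigma,\,2/\min_eU_e]$. Apply Lemma~\ref{lem:frt} with $\Delta_0=1/(2U_\Sigma)$, and write $\Delta_C=\Delta_j$ for a group of level $j$. Weighting its inequality by $U_e$ and summing over the lines, we find a hierarchy of admissible height with
\[
\sum_Cc_C\Delta_C=O(\log n).
\]

Let $\mathcal B_C$ be the set of DCs within distance $\Delta_C$ of $C$. Choose as host $v_C$ a point of $\mathcal B_C$ with least $\mu$. At level $0$ this is the single member of $C$, as required.

Any two points of $C\cup\{v_C\}$ are joined inside $\mathcal B_C$ by a path of length at most $2\Delta_C$. Every line inside $\mathcal B_C$ has length at least $2\mu_{v_C}$. Hence $(\delta_C-1)\mu_{v_C}\le\Delta_C$. Also $c_C\le\sum_{i\in C}\hat S_i$, and $\mu_{v_C}\le\mu_i$ for $i\in C$. It follows that
\[
\omega_C\,\mu_{v_C}\le4\sum_{i\in C}\mu_i\hat S_i+3c_C\Delta_C .
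\]

Since $\mathcal B_C\subseteq\mathcal B_{C^+}$, we have $\mu_{v_{C^+}}\le\mu_{v_C}$, and we can choose $\Gamma_C$ inside $\mathcal B_{C^+}$ with length at most $3\Delta_{C^+}=6\Delta_C$. Each step $i\to k$ of this path satisfies $\rho_{ik}+\mu_i+\mu_{v_{C^+}}\le\ell_{ik}$. Therefore
\begin{align*}
J&=\sum_C\omega_C\mu_{v_C}+\sum_{C\ne\I}\Big(\omega_C\mu_{v_{C^+}}+c_C\sum_{(i\to k)\in\Gamma_C}\big(\rho_{ik}+\mu_i+\mu_{v_{C^+}}\big)\Big)\\
&\le2\sum_C\omega_C\mu_{v_C}+6\sum_Cc_C\Delta_C\ \le\ 8(H+1)+12\sum_Cc_C\Delta_C\ =\ O(\Lg).
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:drift}}
Put $\zeta_C(t)=h_C(t)-\sum_{i\in C}b_i^*(t)$, with all quantities zero for $t\le0$. By \eqref{eq:witness} and \eqref{eq:queue},
\[
\zeta_C(t)-\zeta_C(t-1)=\sum_{i\in C}\dv_i\big(u^*(t)-\tilde u(t)\big)-m_C(t).
\]
Since $\gamma\le1$, this increment is at most $3c_C$ in absolute value. In particular $\zeta_\I=0$, so $|h_\I|\le\omega_\I$. From now on, sums run over $C\ne\I$. The bound on the increments also gives
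\[
|\zeta_C(t)-h_C(t-\delta_C)|\le\omega_C=\gamma V_C/12 .
\]
Now $\cosh$ changes by a factor of at most $2$ over an interval of length $1/12$, and $\cosh\le1+|\sinh|$. Hence
\begin{equation}\label{eq:stale}
\cosh\frac{\zeta_C(t)}{V_C}\le2\big(1+|g_C(t)|\big),\qquad
\Big|\sinh\frac{\zeta_C(t)}{V_C}-g_C(t)\Big|\le\frac\gamma6\big(1+|g_C(t)|\big).
\end{equation}
By \eqref{eq:rule} and $|u_e^*|\le U_e$,
\[
\sum_Cg_C(t)\big(\zeta_C(t)-\zeta_C(t-1)\big)=\sum_{\{i,k\}}(\lambda_i-\lambda_k)(u^*_{ik}-\tilde u_{ik})-\gamma\sum_Cc_C|g_C(t)|\le-\gamma\sum_Cc_C|g_C(t)| .
\]

Define the Lyapunov function $\Phi(t)=\sum_CV_C\cosh(\zeta_C(t)/V_C)$. Convexity and \eqref{eq:stale} yield
\[
\Phi(t)-\Phi(t-1)\le\sum_C\sinh\frac{\zeta_C(t)}{V_C}\,\big(\zeta_C(t)-\zeta_C(t-1)\big)\le\frac\gamma2\sum_Cc_C\big(1-|g_C(t)|\big).
\]
Let $A=\sum_Cc_C/\min_Cc_C\ge1$, which is finite because the network is connected. If $\Phi$ increases in slot $t$, then $|g_C(t)|\le A$ for every $C$, and \eqref{eq:stale} gives $\Phi(t)\le4A\sum_CV_C$. This bound also holds at $t=0$, so it holds for all $t\le T$. Thus
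\[
|\zeta_C(t)|\le V_C\ln\Big(8A\sum_{C'}V_{C'}\big/V_C\Big).
\]
There are $O(n\Lg)$ groups. Any two of the $c_C$ differ by a factor of at most $n^2\Lambda$, and any two of the $\omega_C$ by a factor of at most $4n^2\Lambda$. So the logarithm is $O(\Lg)$. The lemma follows from $|h_C|\le|\zeta_C|+\omega_C$. \qed

\subsection{Proof of the Line and Battery Limits}
Fix a layout. In each slot, a line of $\Gamma_C$ carries at most one parcel of $C$. So the flow on $e$ is at most $U_e+\gamma\,\mathrm{line}(e)$ in absolute value. By Lemma~\ref{lem:layout}, the averaged flow is at most $(1+\eps)U_e$.

For the batteries, give each group an account at its host. The account of the level-$0$ group $\{i\}$ receives $a_i-\dv_i\tilde u$. Each parcel of $C$ is debited to $C$ when it is created, and credited to $C^+$ when it arrives. If $\Gamma_C$ has no lines, it arrives at once. By \eqref{eq:balance}, $b_i$ is the sum of the accounts hosted at $i$ and the parcels waiting at $i$.

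By \eqref{eq:queue}, the balance of the account of a group $P$ is
\[
h_P-\sum_{C:\,C^+=P}\big(h_C+\text{the parcels of $C$ in transit}\big).
\]
At the end of a slot, at most one parcel of $C$ waits at each DC that $\Gamma_C$ leaves, and each parcel has size at most $c_C$. So Lemma~\ref{lem:drift} gives $|b_i(t)|=O(\Lg/\gamma)\,\mathrm{store}(i)$. After averaging over the layouts,
\[
|b_i(t)|=O(\Lg\alpha^2/\eps)\,\hat S_i=O(\Lg^4/\eps)\,R_i .
\]
This holds for every horizon $T$. The second stage makes no trades, so the bounds on $X_T$ and $Y_T$ come from Lemma~\ref{lem:trades}. The cost bound follows from \eqref{eq:cost}. Sections~\ref{sec:mod} and~\ref{sec:dist} show that $N$ rounds per slot suffice. \qed

\section{Proof of Proposition \ref{prop:lower}}

The core has at most $2K$ nodes and the tails have at most $2KM$. Since $M\le2K^2+2/\theta$, the bound on $n$ follows. The input is independent of the protocol's random seed, so we may fix the seed.

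For phase $k$, let $f$ and $f^*$ be the total line flows of the protocol and of the offline schedule. Let $r(k)$ be the vector of the protocol's net sales, and let $\zeta(k)=b-b^*$ at the end of the phase. Then
\begin{equation}\label{eq:phase}
r(k)=\dv(f^*-f)-\zeta(k)+\zeta(k-1),\qquad \|\zeta(k)\|_\infty\le\beta:=\frac{\sigma+1/N}{2^{13}\eps}.
\end{equation}
The last bound uses $\eps\le2^{-14}$. Let $A_s$ consist of entry $s$ and its tail. We test \eqref{eq:phase} against
\[
\pi(k)=\bar\pi(k)+\sum_s\xi_s(k)\mathbf 1_{A_s},\qquad\|\pi(k)\|_\infty\le K .
\]

\subsection{The Protocol Misses the Hidden Flows}
We first check that the net flow of $f$ out of $A_s$ does not depend on the signs of the current phase. This flow is on lines at entry $s$, so it is a function of what $s$ knows.

If $\sigma<1/N$, the current signs affect the inputs only at the far ends of tails. These are at least $M>N\tau$ hops from $s$, and the phase has only $N\tau$ rounds.

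If $\sigma\ge1/N$, no input of the phase depends on the current signs. A tail node receives $-1/\tau$ times its old level $b_i^*$ in each slot, and the hidden flows are conserved at core nodes.

The net flow of $f^*$ out of $A_s$ is $\tau\xi_s\mathbf 1\{s\text{ active}\}$ plus a term determined by the positions. The current signs are independent of the past and have mean zero. Therefore
\[
\E\big[\xi_s\langle\mathbf 1_{A_s},\dv(f^*-f)\rangle\big]=\tau\Pr(s\text{ is active}).
\]
There are $2^{j-1}$ entries whose binary string last differs from that of $s$ in bit $j$. The route of such an entry can meet the route of $s$ only in layer $j$ or later. For that, the two positions must share their first $j$ digits, which has probability $4^{-j}$. So $s$ is active with probability at least $1-\sum_{j\ge1}2^{j-1}4^{-j}=1/2$.

\subsection{The Headroom Recovers at Most Half}
The value of every core node begins with that node's prefix. So each of the $4W2^j$ lines between layers $j$ and $j+1$ joins values that differ by less than $K4^{-j}$. Tail lines join equal values. Hence
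\[
\sum_{\{i,i'\}}|\bar\pi_i-\bar\pi_{i'}|\le\sum_{j\ge0}4W2^j\cdot K4^{-j}=8WK .
\]
On each line that joins different values, $f^*$ sends $\tau$ toward the lower value, and $f$ sends at most $(1+\eps)\tau$. So
\[
\langle\bar\pi,\dv(f^*-f)\rangle\ge-8\eps\tau WK\ge-\tau W/4 .
\]
Together with the previous subsection, this gives
\begin{equation}\label{eq:gain}
\E\langle\pi(k),\dv(f^*-f)\rangle\ge\tau W/4 .
\end{equ}

\subsection{The Batteries Cannot Absorb the Rest}
Over $P$ phases, summation by parts gives
\[
-\sum_{k=1}^P\langle\pi(k),\zeta(k)-\zeta(k-1)\rangle=\sum_{k=1}^{P-1}\langle\pi(k+1)-\pi(k),\zeta(k)\rangle+O(1).
\]
The signs of phase $k+1$ are independent of $\zeta(k)$. In expectation we may therefore replace $\pi(k+1)$ by $\bar\pi(k+1)$. The difference $\bar\pi(k+1)-\pi(k)$ behaves as follows.
\begin{itemize}
\item It is zero on the exits and their tails.
\item On $A_s$ it is zero unless the step of $\chi_s$ is out of range. That happens with probability $1/K$, and the difference is then $\pm1$.
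\item On layer $j$, for $1\le j<q$, it is at most $K4^{-j}$ in absolute value.
\end{itemize}
Using $M\ge K^2$, we obtain
\[
\E\|\bar\pi(k+1)-\pi(k)\|_1\le\frac{W(M+1)}{K}+\sum_{j\ge1}W2^jK4^{-j}\le\frac{3WM}{K}.
\]
By \eqref{eq:params}, the expected contribution of one phase is at least
\begin{equation}\label{eq:absorb}
-\frac{3WM\beta}{K}\ge-\frac{3\cdot4\cdot128}{2^{13}}\,\tau W=-\frac{3}{16}\,\tau W .
\end{equation}
Combining \eqref{eq:phase}, \eqref{eq:gain} and \eqref{eq:absorb},
\[
K\,\E[X_{P\tau}+Y_{P\tau}]\ge\sum_{k=1}^P\E\langle\pi(k),r(k)\rangle\ge\frac{P\tau W}{16}-O(1).
\]
So the long-run expected volume traded per slot is at least $W/(16K)=1/(16\sqrt K)\ge\sqrt\eps/3$.

The schedule $(u^*,b^*)$ costs nothing, so $F_T^*\le0$. Also $\sum_i\sum_{t\le T}w_i(t)=\sum_ib_i^*(T)$ is bounded. Identity \eqref{eq:cost} now gives the stated gap. \qed

\end{document}
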